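# Metric regularity without strong regularity for every sparsity pattern that is not block diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fusek showed that the Kojima function of a nonlinear semidefinite program is strongly regular if and only if it is metrically regular and has topological index ±1. By a theorem of Ma and Sun the index condition is redundant for the semidefinite cone, and also for products of such cones. We prove that this improvement extends to no other sparsity pattern.

Let $K$ be the cone of real positive semidefinite matrices whose pattern is given by an arbitrary graph, or the dual cone of completable matrices. If some component of the graph is not complete, we construct a nonconvex quadratic program over $K$ whose Kojima function is metrically regular and has index ±3 at a zero. No chordality is assumed. The main step is the construction of a normal crossing in the variety of orthogonal representations of the graph, one dimension below the threshold of Lovász, Saks and Schrijver.

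**Keywords:** metric regularity, strong regularity, Kojima function, topological index, sparse semidefinite programming, orthogonal representation.

**AMS subject classification:** 49J53, 90C22, 90C31, 05C62.

## 1 Introduction

The KKT points of a cone constrained program correspond to the zeros of its Kojima function. Metric regularity of this function says that the KKT points survive canonical perturbations and move at a Lipschitz rate. Strong regularity says that, in addition, they are locally unique. For polyhedral constraints the two properties coincide, as Dontchev and Rockafellar proved in [3].

For semidefinite programs with $C^2$ data, Fusek [5, Theorem 4.9] showed that strong regularity is equivalent to metric regularity together with the condition $|\operatorname{ind}|=1$. Chen, Chen, Sun and Zhang [2] removed the index condition at local minimizers. Ma and Sun [8] removed it at all KKT points, for all $C^2$-cone reducible sets. They also constructed a special semialgebraic convex set for which it cannot be removed. Ouyang and Milzarek [10] described the obstruction for definable problems by an Euler characteristic. These results do not decide the question for a given cone which is not reducible.

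We decide it for the cones of sparse semidefinite programming (cf. [11]). For a graph $G$, let $K_G$ consist of the real positive semidefinite matrices which vanish at all non-edges of $G$. We show that metric regularity implies strong regularity for all $C^2$ programs over $K_G$ if and only if every component of $G$ is complete, and that the same holds for the dual cone. The "if" part is contained in [8]. Our contribution is a counterexample for each of the remaining graphs.

The branching comes from a planar saddle whose subdifferential winds several times around the origin. This mechanism goes back to Kummer (see [6, Example BE.4]). The difficulty is to find such a saddle inside a prescribed cone. We need a matrix at which two sheets of a rank stratum of $K_G$ cross, while all other zero constraints stay nondegenerate.

Rank strata are parametrized by orthogonal representations. For a graph with $p$ vertices and connectivity $\kappa$, Lovász, Saks and Schrijver [7] proved that representations in general position exist in $\mathbb R^d$ exactly when $d\ge p-\kappa$. We find the crossing in dimension $p-\kappa-1$, where every minimum vertex cut forces a linear dependence. To control these dependences we combine the exchange argument of [7] with the atoms of Watkins [12] and Mader [9].

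Section 2 describes the planar saddle. Section 3 is devoted to the construction of the crossing. In Section 4 we compute the normal cone mapping of $K_G$ near the crossing and obtain the main result, Theorem 4.4.

**Notation:** The space $\mathbb S^p$ of real symmetric matrices carries the trace inner product. For a graph $G$ on $V=\{1,\dots,p\}$, let $\mathbb S_G$ be the subspace given by $X_{uv}=0$ for all distinct nonadjacent $u,v$. We put $K_G:=\{X\in\mathbb S_G\mid X\succeq0\}$. Its dual cone $K_G^*\subset\mathbb S_G$ consists of the matrices having a positive semidefinite completion. The projection onto a closed convex cone $K$ is denoted by $\Pi_K$. We write $U\setminus q$ for $U\setminus\{q\}$. Smooth means $C^\infty$.

## 2 Metrically regular functions of index three

### 2.1 Kojima functions

A locally Lipschitz function $F$ is **metrically regular** at $w^0$ if there is $L>0$ with $\operatorname{dist}(w,F^{-1}(y))\le L\|y-F(w)\|$ for all $(w,y)$ near $(w^0,F(w^0))$. It is **strongly regular** at $w^0$ if, moreover, $F^{-1}$ is locally single-valued. If $w^0$ is isolated in its fiber, $\operatorname{ind}(F,w^0)$ denotes the local topological degree. Strong regularity implies $|\operatorname{ind}(F,w^0)|=1$.

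The Kojima function of the program
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in K \tag{2.1}$$
is
$$F(x,y,Z):=\big(\nabla f(x)+Dh(x)^Ty+Dg(x)^*(Z-\Pi_KZ),\ h(x),\ g(x)-\Pi_KZ\big).$$
Our examples have the form
$$\min f(x)\quad\text{s.t.}\quad x\in K,\qquad f\text{ quadratic with Hessian }Q. \tag{2.2}$$

The map $Z\mapsto(X,Y):=(\Pi_KZ,\Pi_KZ-Z)$ is a bi-Lipschitz homeomorphism onto
$$\Gamma_K:=\{(X,Y)\in K\times K^*\mid\langle X,Y\rangle=0\}.$$
This is the set of pairs for which $-Y$ is normal to $K$ at $X$. With $C:=x-X$, the Kojima function of (2.2) becomes
$$(X,Y,C)\longmapsto(\nabla f(X)-Y+QC,\ C). \tag{2.3}$$
Hence we have to study the function $\nabla f(X)-Y$ on $\Gamma_K$.

### 2.2 A planar saddle

Let $\operatorname{Sign}(s):=\{\operatorname{sgn}s\}$ for $s\neq0$ and $\operatorname{Sign}(0):=[-1,1]$. The graph of the subdifferential of $(a,b)\mapsto|ab|$ is
$$M:=\{(a,b,\alpha,\beta)\mid(\alpha,\beta)=\lambda(b,a),\ \lambda\in\operatorname{Sign}(ab)\}.$$
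Put $r_0:=(1,0,0,-1)$ and $r_1:=(1,0,0,1)$. Let $r_{\nu+2}$ arise from $r_\nu$ by rotating both $(a,b)$ and $(\alpha,\beta)$ counterclockwise through $90^\circ$. Then $M$ is the union of the eight planar cones spanned by $r_\nu,r_{\nu+1}$, and these meet only along common rays.

Mapping eight consecutive $45^\circ$ sectors linearly onto these cones gives a bi-Lipschitz bijection $\mu:\mathbb R^2\to M$. Define
$$\pi(a,b,\alpha,\beta):=(2\alpha-a,\ 2\beta-b),\qquad P:=(\pi\circ\mu)\times\mathrm{id}:\mathbb R^2\times\mathbb R^{n-2}\to\mathbb R^n.$$

**Lemma 2.1.** *There is $\delta>0$ with the following property. If $F(0)=0$ and $F-P$ is Lipschitz near the origin with constant $\delta$, then*

(T) *$F$ is metrically regular at this zero, its index there is $\pm3$, and almost every sufficiently small vector has exactly three preimages near the zero.*

*Proof.* We have $\pi r_0=(-1,-2)$, $\pi r_1=(-1,2)$ and $\pi r_2=(2,-1)$. Thus
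$$\det(\pi r_0,\pi r_1)=-4,\qquad\det(\pi r_1,\pi r_2)=-3.$$
As $\pi$ commutes with the rotation, all linear pieces of $P$ have negative determinant. Hence $P$ is metrically regular at the origin by [5, Theorem 2.4(ii)], and the origin is its only zero. From $\pi r_0$ to $\pi r_2$ the image turns clockwise through $270^\circ$. Consequently $\operatorname{ind}(P,0)=-3$.

For small $\delta$, metric regularity passes to $F$ by the extended Lyusternik–Graves theorem [4, Theorem 3F.1]. The linear homotopy from $P$ to $F$ preserves the index. Almost everywhere near the origin we have $\det DF<0$, and $F$ maps the exceptional null set to a null set. Outside the latter, each preimage contributes $-1$ to the degree. □

Property (T) is preserved by bi-Lipschitz changes of the variable and by invertible linear changes of the value.

## 3 A crossing in the variety of orthogonal representations

Throughout this section $G$ is connected and not complete. A vertex set is called connected if it induces a connected subgraph. We write $N(v)$ for the set of **non-neighbors** of $v$, not including $v$.

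### 3.1 Tight splits

A **split** is a pair $(A,B)$ of disjoint nonempty vertex sets, its sides, with no edge between them. Let $d+1$ be the largest value of $|A|+|B|$, and call the splits attaining it **tight**. They are obtained by deleting a minimum vertex cut, so $d=p-\kappa-1$. In particular
$$1\le d\le p-2\qquad\text{and}\qquad|N(v)|\le d\quad\text{for all }v\in V.$$
The next lemma is the basic property of atoms [9, 12].

**Lemma 3.1.** *Let $A$ have the least cardinality among the sides of tight splits contained in a set $U\subset V$. Then $A$ is connected, and every tight split in $U$ which meets $A$ contains $A$ in one of its sides.*

*Proof.* Let $(A,B)$ be a tight split in $U$. If $A$ were disconnected, we could move one of its components to $B$, contrary to the minimality.

Let $(A',B')$ be a tight split in $U$ with $A\cap A'\ne\emptyset$. Then $(A\cap A',B\cup B')$ is a split. If $B\cap B'=\emptyset$, its size exceeds $|B|+|B'|\ge|B|+|A|$, which is impossible. So $(A\cup A',B\cap B')$ is a split too. The sizes of these two splits add up to $2(d+1)$, hence both are tight. Minimality gives $A\cap A'=A$. □

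Put $V_1:=V$. As long as $V_l$ contains a tight split, choose a side $A_l$ as in Lemma 3.1 for $U=V_l$, and put $V_{l+1}:=V_l\setminus A_l$. Let $A:=A_s$ be the last set chosen. Every tight split in $V_s$ meets $A$, and therefore contains $A$ in one side.

We fix two tight splits in $V_s$,
$$(A,B^+)\qquad\text{and}\qquad(A^+,B),$$
where $A\subset A^+$ and $B$ is minimal with respect to inclusion subject to this condition. The set $B$ is connected, since otherwise one of its components could be moved to $A^+$. Moreover $B\subset B^+$, because $B^+$ contains all common non-neighbors of $A$.

A set $U$ with $V_s\subset U\subset V$ is called **basic** if it contains none of $A_1,\dots,A_{s-1}$. Applying Lemma 3.1 successively for $l=1,\dots,s$, we obtain:

(B) Every tight split in a basic set lies in $V_s$ and contains $A$ in one side.

### 3.2 The exchange argument

A **representation** of $U\subset V$ is a family $x=(x_v)_{v\in U}$ in $\mathbb R^d$ such that $\langle x_u,x_v\rangle=0$ whenever $u\in N(v)$. A set $S\subset U$ is **independent** for $x$ if the family $(x_v)_{v\in S}$ is linearly independent. By $\mathcal G(U)$ we denote the set of representations in general position, i.e. those for which all sets of at most $d$ vertices are independent.

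The words open, dense, closure and irreducible refer in this section to the real Zariski topology, and irreducible sets are nonempty. Irreducibility is inherited by closures, nonempty open subsets, products with $\mathbb R^d$, and images under rational maps without poles. An irreducible set which meets two open sets meets their intersection. In particular, if finitely many irreducible open subsets of a space have the same closure, then their intersection is irreducible.

For a set $\Omega$ of representations of $U\setminus q$, let $E_q\Omega$ be the set of all their extensions to representations of $U$. Suppose that $\Omega$ is irreducible and $N(q)\cap U$ is independent throughout $\Omega$. Then $E_q\Omega$ is irreducible. Indeed, it is the image of $\Omega\times\mathbb R^d$ under the map which projects the last vector onto the orthogonal complement of the vectors of $N(q)\cap U$.

The following lemma is an algebraic form of the exchange of consecutive vertices used in [7].

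**Lemma 3.2.** *Let $C\subset U$ be connected. For each $R\subset C$ with one or two elements, let $\Omega(U\setminus R)$ be an irreducible set of representations of $U\setminus R$. Assume that*

(a) *for $q\in R$, the set $N(q)\cap(U\setminus R)$ is independent throughout $\Omega(U\setminus R)$;*

(b) *for distinct $q,q'\in C$, the set $\Omega(U\setminus q)$ is an open subset of $E_{q'}\Omega(U\setminus\{q,q'\})$.*

*Then the sets $E_q\Omega(U\setminus q)$, $q\in C$, are irreducible and have the same closure.*

*Proof.* Irreducibility follows from (a). Let $q,q'\in C$ be adjacent. No equation links $x_q$ with $x_{q'}$, so by (a) the set $E_qE_{q'}\Omega(U\setminus\{q,q'\})$ is irreducible. It is symmetric in $q$ and $q'$. By (b) it contains both $E_q\Omega(U\setminus q)$ and $E_{q'}\Omega(U\setminus q')$ as nonempty open subsets. These two sets therefore have the same closure, and the connectedness of $C$ gives the assertion. □

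Part (i) of the next lemma is the theorem of [7]. The proof uses only that no split has more than $d+1$ vertices, so it remains valid when edges are added to $G$.

**Lemma 3.3.** (i) *If $U$ contains no tight split, then $\mathcal G(U)$ is irreducible. For $q\in U$, the restrictions of its elements to $U\setminus q$ are dense in $\mathcal G(U\setminus q)$.*

(ii) *Let $(C,D)$ be a tight split in $U$ such that $C$ is connected and is contained in every tight split in $U$. Then the sets $E_q\mathcal G(U\setminus q)$, $q\in C$, have a common irreducible closure, throughout which $C$ is dependent.*

*Proof.* (i) We use induction on $|U|$. The set $\mathcal G(U)$ is open in the irreducible set $E_q\mathcal G(U\setminus q)$. So both assertions follow once it is nonempty. For $|U|\le d$ take an orthonormal family. For $|U|>d$ the set $U$ is connected, and $\mathcal G(U)=\bigcap_{q\in U}E_q\mathcal G(U\setminus q)$. This intersection is nonempty by Lemma 3.2 with $C=U$.

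(ii) Apply Lemma 3.2 with $\Omega=\mathcal G$. On $E_q\mathcal G(U\setminus q)$ the set $D$ is independent. Hence the vectors of $C$ lie in a space of dimension $d-|D|=|C|-1$. Dependence of $C$ passes to the closure. □

### 3.3 Making both sides dependent

For $U\supset V_s$ let $\Sigma(U)$ be the algebraic set of representations of $U$ for which both $A$ and $B$ are dependent.

Let $U$ be basic, $i\in A$ and $j\in B$. For $y\in\mathcal G(U\setminus\{i,j\})$ put
$$L_i:=\{y_v\mid v\in N(i)\cap U,\ v\ne j\}^\perp,\qquad L_j:=\{y_v\mid v\in N(j)\cap U,\ v\ne i\}^\perp.$$
The $d-1$ vectors of $(A\setminus i)\cup(B^+\setminus j)$ are independent. If $\ell$ is a unit normal to them, we have the orthogonal decomposition
$$\mathbb R^d=\operatorname{span}y_{A\setminus i}\ \oplus\ \mathbb R\ell\ \oplus\ \operatorname{span}y_{B^+\setminus j}.$$
The space $L_i$ lies in the sum of the first two summands, and $L_j$ in the sum of the last two. Hence
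$$\langle\xi,\eta\rangle=\langle\xi,\ell\rangle\langle\eta,\ell\rangle\qquad\forall\,\xi\in L_i,\ \eta\in L_j. \tag{3.1}$$

Let $\mathcal G_{ij}(U)$ be the open set of those $y\in\mathcal G(U\setminus\{i,j\})$ for which $L_i$ is not orthogonal to $L_j$. Let $\Sigma_{ij}(U)$ consist of the elements of $\Sigma(U)$ whose restriction belongs to $\mathcal G_{ij}(U)$. It is open in $\Sigma(U)$.

**Lemma 3.4.** *For basic $U$, the set $\Omega(U):=\bigcap_{i\in A,\,j\in B}\Sigma_{ij}(U)$ is irreducible. Every subset of $U$ with at most $d$ elements which contains neither $A$ nor $B$ is independent throughout $\Omega(U)$.*

*Proof.* The second assertion holds because such a subset avoids some pair $i,j$.

At first we show that each $\Sigma_{ij}(U)$ is irreducible. By (B) and Lemma 3.3(i) there exists $x\in\mathcal G(U\setminus i)$. For this $x$ the set $N(i)\cap U$, which contains $j$, is independent. Hence the vector $x_j\in L_j$ does not belong to $L_i^\perp$. So $\mathcal G_{ij}(U)$ is nonempty, and therefore irreducible.

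Let $y\in\mathcal G_{ij}(U)$, $x_i\in L_i$ and $x_j\in L_j$. The set $A$ is dependent if and only if $x_i\perp\ell$. By (3.1) this means $x_i\perp L_j$. The same argument for the split $(A^+,B)$ shows that $B$ is dependent if and only if $x_j\perp L_i$. Thus the fiber of $\Sigma_{ij}(U)$ over $y$ is
$$(L_i\cap L_j^\perp)\times(L_j\cap L_i^\perp).$$
Let $P_i,P_j$ be the orthogonal projectors onto $L_i,L_j$. As $P_iP_j$ has rank one, the projector onto the first factor is $P_i-P_iP_jP_i/\operatorname{tr}(P_iP_j)$, and similarly for the second. These projectors are rational in $y$ without poles. Hence $\Sigma_{ij}(U)$ is irreducible.

It remains to prove that two of these sets intersect whenever they share an index. Then all of them have the same closure.

Fix $j\in B$. By (B), Lemma 3.3(ii) applies to $(A,B^+)$. Take the common closure given there and replace $x_j$ by zero in each of its elements. We obtain an irreducible subset of $\Sigma(U)$. It meets $\Sigma_{ij}(U)$ for every $i\in A$: take $x\in\mathcal G(U\setminus i)$ as above and put $x_i=x_j=0$. Hence the sets $\Sigma_{ij}(U)$, $i\in A$, intersect.

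Now fix $i\in A$. Let $G^\circ$ arise from $G$ by joining $i$ to all other vertices outside $B$. The pair $(A^+,B)$ is still a split of $G^\circ$. Any tight split of $G^\circ$ in $U$ is a tight split of $G$, so one of its sides contains $A$ by (B). The other side consists of non-neighbors of $i$ in $G^\circ$. It is therefore contained in $B$, and equals $B$ by minimality.

Thus Lemma 3.3(ii) applies to $G^\circ$ with $C=B$. Replacing $x_i$ by zero in the common closure, we again obtain an irreducible subset of $\Sigma(U)$. The graphs $G$ and $G^\circ$ agree on $U\setminus i$. So for each $j\in B$, the density assertion of Lemma 3.3(i) gives a general position representation of $U\setminus j$ for $G^\circ$ whose restriction lies in $\mathcal G_{ij}(U)$. Putting $x_i=x_j=0$, we see that our irreducible set meets $\Sigma_{ij}(U)$. Hence the sets $\Sigma_{ij}(U)$, $j\in B$, intersect. □

Next we return the sets $A_1,\dots,A_{s-1}$ to the graph. For arbitrary $U\supset V_s$ define
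$$\Omega(U):=\{x\in\Sigma(U)\mid x|_{U'}\in\Omega(U')\text{ for all basic }U'\subset U\}.$$
This set is open in $\Sigma(U)$. For basic $U$ it agrees with the former one, because restriction preserves general position and can only enlarge $L_i$ and $L_j$.

**Lemma 3.5.** *The set $\Omega(U)$ is irreducible for every $U\supset V_s$. If $U$ is not basic, $l$ is the least index with $A_l\subset U$, and $q\in A_l$, then $N(q)\cap U$ is independent throughout $\Omega(U)$.*

*Proof.* We use induction on $|U|$. Basic sets are covered by Lemma 3.4, so let $U$, $l$ and $q$ be as in the second assertion.

The set $S:=N(q)\cap U$ has at most $d$ elements. It contains no $A_m$ with $m\le l$, by the choice of $l$ and because $q\notin S$. Each of $A_{l+1},\dots,A_s,B$ is a side of a tight split in $V_{l+1}$. If $S$ contained one of them, we could add $q$ to the opposite side and obtain a split of size $d+2$. So $S$ contains none of $A_1,\dots,A_s,B$.

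Consequently, for any $R\subset A_l$ the set $V_s\cup(S\setminus R)$ is basic. By Lemma 3.4, $S\setminus R$ is independent throughout $\Omega(U\setminus R)$. For $R=\emptyset$ this is the second assertion. It also gives assumption (a) of Lemma 3.2 for $C=A_l$. Assumption (b) holds because $\Omega(U\setminus q)$ is open in $\Sigma(U\setminus q)$ and
$$\Omega(U\setminus q)\subset E_{q'}\Omega(U\setminus\{q,q'\})\subset\Sigma(U\setminus q).$$

Finally, every basic set misses a vertex of $A_l$. Hence
$$\Omega(U)=\bigcap_{q\in A_l}E_q\Omega(U\setminus q).$$
The sets on the right are open in $\Sigma(U)$, and Lemma 3.2 shows that their intersection is irreducible. □

We arrive at the crossing. Fix $i\in A$ and $j\in B$, and let $G^+$ be $G$ with the edge $ij$ added.

**Theorem 3.6.** *There is a representation $x^0$ of $G$ which spans $\mathbb R^d$ and has the following properties.*

(i) *The functions $\langle x_u,x_v\rangle$, where $uv$ runs over the non-edges of $G^+$, have independent differentials at $x^0$.*

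(ii) *$x^0_i\in\operatorname{span}x^0_{A\setminus i}$ and $x^0_j\in\operatorname{span}x^0_{B\setminus j}$.*

(iii) *On the manifold of representations of $G^+$ near $x^0$ we have $\langle x_i,x_j\rangle=a(x)b(x)$. The functions $a,b$ are smooth and invariant under small rotations of $\mathbb R^d$. They vanish at $x^0$ and have independent differentials there.*

*Proof.* Take $x^0\in\Omega(V)$. Choose $q_l\in A_l$ for $l<s$, and consider the basic set $U:=V\setminus\{q_1,\dots,q_{s-1}\}$. Order the vertices as follows: first $U\setminus\{i,j\}$, then $i$ and $j$, then $q_{s-1},\dots,q_1$.

For each vertex, its earlier non-neighbors in $G^+$ are independent. For the vertices of $U$ this follows from the general position of $U\setminus\{i,j\}$. For $q_l$ it follows from Lemma 3.5 applied to $V\setminus\{q_1,\dots,q_{l-1}\}$. So the Jacobian in (i) is block triangular with surjective diagonal blocks, which proves (i). Assertion (ii) holds since $x^0|_U\in\Sigma_{ij}(U)$.

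For (iii), choose $\ell$ in (3.1) smoothly near $x^0$, and put $a:=\langle x_i,\ell\rangle$ and $b:=\langle x_j,\ell\rangle$. Both functions vanish at $x^0$ by (ii). We may vary $x_i\in L_i$ and $x_j\in L_j$ freely and then adjust $x_{q_{s-1}},\dots,x_{q_1}$ smoothly. Neither $L_i$ nor $L_j$ is orthogonal to $\ell$. Hence the differentials of $a$ and $b$ are independent.

It remains to see that $x^0$ spans $\mathbb R^d$. If $s=1$, this follows from $|U\setminus\{i,j\}|=p-2\ge d$. Otherwise let $(A_{s-1},D)$ be a tight split in $V_{s-1}$. The set $(A_{s-1}\setminus q_{s-1})\cup D\subset U$ has $d$ elements. It contains neither $A$ nor $B$, since these would lie in $D\subset N(q_{s-1})$, which was excluded in the proof of Lemma 3.5. By Lemma 3.4 it is independent. □

## 4 Application to sparse semidefinite programming

For $k\ge2$ put $W:=e_1e_2^T+e_2e_1^T\in\mathbb S^k$. We decompose each $S\in\mathbb S^k$ as $S=S'+S_{12}W$, so that $S'_{12}=0$.

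**Lemma 4.1.** *Let $G$ be connected and not complete, and let $k:=p-d$. There are $X^0\in K_G$ and smooth local coordinates $(S',z)$, $z=(a,b,z')$, of $\mathbb S_G$ centered at $X^0$ in which $K_G$ is given by*
$$S:=S'+\varphi(S',z)W\succeq0. \tag{4.1}$$
*Here $\varphi$ is smooth, $D\varphi(0,0)=0$ and $\varphi(0,z)=ab$.*

*Proof.* Let $X^0$ be the Gram matrix of the representation from Theorem 3.6. It has rank $d$. By (ii) of that theorem, its kernel contains unit vectors $u$ and $v$ supported in $A$ and $B$, respectively, with $u_iv_j\ne0$. Extend $u,v$ to an orthonormal basis of the kernel. Using blocks corresponding to the kernel and the range of $X^0$, define the Schur complement
$$S(X):=X_{00}-X_{01}X_{11}^{-1}X_{10}\in\mathbb S^k.$$
Near $X^0$ we have $X\succeq0$ if and only if $S(X)\succeq0$. The equation $S(X)=0$ describes the manifold $\mathcal W$ of matrices of rank $d$.

The Gram map is a submersion to $\mathcal W$ near $x^0$, and its fibers are the orbits of the orthogonal group. By Theorem 3.6(i), the space $\mathbb S_{G^+}$ is therefore transversal to $\mathcal W$. So $S$ is a submersion on $\mathbb S_{G^+}$. By Theorem 3.6(iii), $a$ and $b$ descend to functions on $\mathcal W\cap\mathbb S_{G^+}$ with independent differentials. We extend them smoothly and complete $S,a,b$ to coordinates $(S,z)$ of $\mathbb S_{G^+}$ centered at $X^0$.

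The only edge of $G^+$ between $A$ and $B$ is $ij$. Thus for $\Delta\in\mathbb S_{G^+}$,
$$DS_{12}(X^0)\Delta=u^T\Delta v=u_iv_j\Delta_{ij}.$$
By the implicit function theorem, the equation $X_{ij}=0$, which defines $\mathbb S_G$, can be written as $S_{12}=\varphi(S',z)$ with $D\varphi(0,0)=0$. Moreover, $S_{12}-\varphi(S',z)$ is a smooth nonvanishing multiple of $X_{ij}$. For $S=0$ we have $X_{ij}=ab$. Hence $\varphi(0,z)$ is a smooth nonvanishing multiple of $ab$. We absorb this factor into the coordinate $a$. □

Let $(Y',Y_z)$ be the components of the covector $Y$ in these coordinates. This gives a smooth local change of the variables $(X,Y)$. We study $\Gamma_{K_G}$ near the point
$$\gamma^0:\qquad S'=0,\quad z=0,\quad Y'=I,\quad Y_z=0.$$

**Lemma 4.2.** *Near $\gamma^0$, the set $\Gamma_{K_G}$ has a bi-Lipschitz parametrization by $(a,b,\alpha,\beta)\in M$, $z'$ and $Y'$ of the form*
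$$z=(a,b,z'),\qquad S'=\rho_1,\qquad Y_z=-2(\alpha,\beta,0)+\rho_2.$$
*Here $\rho_1,\rho_2$ are smooth functions of the parameters which vanish at the base point together with their derivatives.*

*Proof.* The constraint (4.1) satisfies Robinson's condition, as the direction $S'=I$ shows. So a feasible point and a covector form an element of $\Gamma_{K_G}$ if and only if there is a multiplier $\Lambda=\Lambda'+tW$ with
$$\Lambda=Y'-2t\nabla_{S'}\varphi+tW\succeq0,\qquad\Lambda S=0,\qquad Y_z=2t\nabla_z\varphi. \tag{4.2}$$
From $t^2\le\Lambda_{11}\Lambda_{22}$ we get $|t|\le1+o(1)$ and $\Lambda=I+tW+o(1)$ as the point tends to $\gamma^0$.

Suppose first that $S\neq0$. Then $\Lambda$ is singular, so $t$ is close to $-\varepsilon$ for some $\varepsilon\in\{1,-1\}$. The kernel of $\Lambda$ is spanned by a vector $\xi$ close to $\xi^0:=e_1+\varepsilon e_2$, which we normalize by $\xi_1=1$. Further, $S=\sigma\xi\xi^T$ with small $\sigma>0$. Substituting $S'=\sigma(\xi\xi^T)'$, we obtain the system
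$$\Lambda\xi=0,\qquad\sigma\xi_2=\varphi(\sigma(\xi\xi^T)',z) \tag{4.3}$$
for $(t,\xi_2,\dots,\xi_k,\sigma)$, with parameters $(Y',z)$.

At the base point, the linearization of the second equation in the unknowns is $\varepsilon\dot\sigma=0$. The first one then reads
$$\varepsilon\dot t\,\xi^0+(I-\varepsilon W)\dot\xi=0.$$
Multiplication by $\xi^0$ gives $\dot t=0$. Then $\dot\xi\in\mathbb R\xi^0$, and $\dot\xi_1=0$ gives $\dot\xi=0$. Hence (4.3) has a locally unique smooth solution $(t_\varepsilon,\xi_\varepsilon,\sigma_\varepsilon)$.

Since $\varphi(0,z)=ab$ and $D\varphi(0,0)=0$, the second equation shows that $\sigma_\varepsilon$ is the product of $ab$ and a smooth function with value $\varepsilon$ at the base point. Thus $\sigma_\varepsilon>0$ exactly when $\varepsilon ab>0$. In that case the solution does satisfy (4.1) and (4.2), because the other eigenvalues of $\Lambda$ remain positive.

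Suppose now that $S=0$. Then $ab=0$ and $\sigma_{\pm}=0$. The matrix $\Lambda$ is an affine function of $t$ close to $I+tW$. It is positive semidefinite exactly for $t\in[t_+,t_-]$.

Summing up, the points of $\Gamma_{K_G}$ near $\gamma^0$ are given by
$$S'=ab\,c_\varepsilon,\qquad Y_z=\big[(1+\lambda)t_++(1-\lambda)t_-\big](b,a,0)+ab\,\tilde c_\varepsilon.$$
Here $\lambda\in\operatorname{Sign}(ab)$, the sign $\varepsilon$ satisfies $\varepsilon ab\ge0$, and $c_\pm,\tilde c_\pm$ are smooth functions of $(Y',z)$.

Put $(\alpha,\beta):=\lambda(b,a)$. Then $a\alpha=|ab|$, and so
$$ab\,c_\varepsilon=\tfrac12ab\,(c_++c_-)+\tfrac12a\alpha\,(c_+-c_-).$$
This is a smooth function of the parameters which vanishes to second order. The same applies to $ab\,\tilde c_\varepsilon$. The remaining part of $Y_z$ equals
$$(t_++t_-)(b,a,0)+(t_+-t_-)(\alpha,\beta,0),$$
and $t_\pm=\mp1$ at the base point. This proves the formulas. The parametrization is the restriction of a smooth map with injective derivative, so it is bi-Lipschitz. □

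**Corollary 4.3.** *Let $G$ be connected and not complete, and let $K=K_G$ or $K=K_G^*$. Then there is a program (2.2) whose Kojima function has property (T) at one of its zeros.*

*Proof.* Let $K=K_G$. In the coordinates of Lemma 4.1 define
$$\tilde f:=\operatorname{tr}S'-\tfrac12(a^2+b^2)+\tfrac12\|z'\|^2.$$
By Lemma 4.2, up to a smooth term which vanishes to second order at the base point,
$$\nabla\tilde f-(Y',Y_z)=(I-Y',\ 2\alpha-a,\ 2\beta-b,\ z').$$
After substituting $\mu$ and using $I-Y'$ as a variable, the right-hand side is the function $P$ of Section 2.2.

Returning to the original coordinates multiplies this vector by a smooth invertible matrix function. As the vector vanishes at $\gamma^0$, freezing this matrix at the base point causes only a second order error. Replacing $\tilde f$ by its second order Taylor polynomial $f$ at $X^0$, taken in the original coordinates, also causes only such an error. Smooth second order errors have arbitrarily small Lipschitz constants near the base point. Now (2.3) and Lemma 2.1 give (T).

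By Lemma 2.1, property (T) persists if we change the Hessian $Q$ slightly while keeping $\nabla f(X^0)$ fixed. So we may assume that $Q$ is invertible. Let $f^*$ be a quadratic function with $\nabla f^*=(\nabla f)^{-1}$. The set $\Gamma_{K_G^*}$ arises from $\Gamma_{K_G}$ by interchanging $X$ and $Y$, and
$$\nabla f^*(Y)-X=-Q^{-1}(\nabla f(X)-Y).$$
Hence $f^*$ provides the example for $K_G^*$. □

**Theorem 4.4.** *Let $G$ be any graph, and let $K=K_G$ or $K=K_G^*$. The following statements are equivalent:*

(i) *for all programs (2.1) with $C^2$ data, metric regularity of the Kojima function at a zero implies its strong regularity there;*

(ii) *the same implication holds for all quadratic programs (2.2);*

(iii) *every component of $G$ is complete.*

*If exactly $m\ge1$ components are not complete, then there is a program (2.2) whose Kojima function is metrically regular at a zero and has index $\pm3^m$ there. For almost every sufficiently small canonical perturbation, this program has exactly $3^m$ KKT points near the given one.*

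*Proof.* The cone $K$ is the orthogonal product of the cones belonging to the components of $G$. Under (iii) it is a product of semidefinite cones, and hence $C^2$-cone reducible [1]. For such constraint sets, the Aubin property of the canonically perturbed KKT mapping is equivalent to its strong regularity at every KKT point [8, Section 6]. Solutions of the perturbed Kojima equation correspond to perturbed KKT points by locally Lipschitz maps in both directions (cf. [5, Section 4]). This gives (iii) ⇒ (i), and (i) ⇒ (ii) is trivial.

For the last assertion, take the program of Corollary 4.3 on each component which is not complete. On the other components take the objective $\frac12\|x-I\|^2$, whose Kojima function is a local diffeomorphism at its zero. The Kojima function of the sum is the product of the individual ones. It is metrically regular, and the indices and the numbers of preimages multiply. In particular it is not strongly regular, which proves (ii) ⇒ (iii). □

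**Remark:** For $K=K_G$ the example can be written as an ordinary semidefinite program with the constraints $X\succeq0$ and $X_{uv}=0$ on the non-edges. Slater's condition holds, and the stationary solutions have the Aubin property under linear perturbations of the objective without being locally unique. This agrees with [5, Theorem 4.1]. The Kojima function of the ordinary formulation also perturbs the zero constraints, and it is not metrically regular because $X^0$ is constraint degenerate.

The stationary points constructed here are not local minimizers. This cannot be avoided: for semialgebraic problems of the form (2.2), metric regularity at a local minimizer implies strong regularity by [10]. We do not claim that $3^m$ is the largest possible index for a given graph, and we make no assertion about complex Hermitian matrices.
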